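# Listing MSO-Definable Patterns up to Isomorphism with Polynomial Delay in Graphs of Bounded Clique-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The answers to a monadic second-order query on a graph of bounded clique-width can be enumerated efficiently, but exponentially many of them may be copies of one pattern. We show that the copies can be skipped. Fix any transduction in counting monadic second-order logic (CMSO) between labeled structures with relations of arity at most two. On inputs of bounded clique-width, the isomorphism types of its outputs can be listed with *polynomial delay*. Their exact multiplicities can be computed in amortized polynomial time per type. No monotonicity is assumed, and deciding whether a given pattern is an output may be NP-complete. For example, the non-isomorphic spanning trees of a graph of bounded treewidth can be listed with polynomial delay. For arbitrary frequency thresholds we obtain polynomial delay, with exact occurrence counts, if the operator is anti-monotone and the pattern class is CMSO-definable and has a polynomial-time refinement operator. Neither anti-monotonicity nor refinement can be dropped unless P = NP. The algorithms are deterministic and may use exponential space.

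## 1 Introduction

A graph mining algorithm has to report patterns rather than occurrences. One transaction graph may contain exponentially many copies of a pattern, and an efficient algorithm must print that pattern once without visiting its copies. The usual solution is levelwise search, which grows patterns in small steps and tests each candidate with a *matching operator* such as subgraph isomorphism. Its usual analysis needs a fast test. It also needs the operator to be *anti-monotone*, so that subpatterns of an occurring pattern occur as well.

Horváth and Ramon [15] showed that the fast test is dispensable. They listed the frequent connected subgraphs of graphs of bounded treewidth in incremental polynomial time, although matching is NP-complete there. They asked whether polynomial delay is possible, and suggested that sharing dynamic programming tables among patterns could have wider uses. Horváth, Otaki, and Ramon [14] carried the method over to induced subgraphs. Welke, Horváth, and Wrobel [23] obtained polynomial delay for tree patterns in certain graph classes with tractable matching. Each of these results concerns one particular anti-monotone operator.

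We treat all operators definable in CMSO at once. Such an operator chooses some vertex sets in a transaction and builds a pattern from them by logical formulas. The transactions may be any labeled structures of bounded *clique-width* with unary and binary relations. These include the graphs of bounded treewidth and many dense graphs. We prove two results for every fixed operator and CMSO-definable pattern class.

1. *For listing the patterns that occur, anti-monotonicity is dispensable too.* They can be listed, once per isomorphism type, with polynomial delay. All $N$ of them can be computed with their exact numbers of occurrences in time $(N+1)$ times a polynomial in the input size (Theorem 2).
2. *For anti-monotone operators, every threshold is tractable.* If the pattern class has a polynomial-time refinement operator, the frequent patterns and their occurrence counts can be listed with polynomial delay (Theorem 3).

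The first result is a version modulo isomorphism of the enumeration theorem of Bagan [1] and Courcelle [7], which lists all satisfying assignments of a formula, isomorphic or not. It allows us to list the solutions of any CMSO problem on a graph of bounded clique-width up to automorphism. Its proof also generates the non-isomorphic $n$-vertex members of any CMSO-definable class of bounded clique-width. Earlier work on isomorph-free listing covers monotone classes with efficient membership tests [21], and individual problems such as spanning trees of series-parallel graphs up to automorphism [17]. The recent counting and sampling algorithms for MSO-definable classes of bounded treewidth [24] concern graphs with numbered vertices.

The second result covers vertex-minors and induced subgraphs for bounded clique-width. It covers minors, topological minors, and subgraphs for bounded treewidth, and it covers unordered tree inclusion. The subgraph case answers the question in [15].

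Both proofs rest on one structural fact. If a graph is written as the product of its connected components, then disjoint union becomes multiplication of monomials. The operations that build graphs of bounded clique-width have no such unique factorization. We show that, once redundant colors are merged, *each of them is nevertheless a multiplication of monomials, up to a polynomial ambiguity* (Lemma 6). For the first result, this gives a cancellation law that bounds every intermediate table by the size of the output, and it lets us combine tables by sparse multiplication [5]. For the second, it lets us compute each required coefficient from those stored for smaller patterns.

Several ingredients are borrowed. Bojańczyk et al. [4] describe cuts of small rank by reachability in an auxiliary digraph from a few parameter vertices, and Grohe and Neuen [13] use a related undirected construction. We add that the parameters can be chosen separately on the two sides of the cut, which makes the description multiplicative. The recurrence in Section 4.3 is a form of trimmed subset convolution [2,3], evaluated by Kelly's double counting [18]. The idea of evaluating only those table entries that no smaller pattern has supplied is from [15].

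Section 2 collects the notions and known results that we use. Section 3 states the mining problem and translates it into a problem about grammars. Section 4 proves the main results. Section 5 gives applications and lower bounds, and Section 6 closes with an open problem.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$.

**Structures.** All signatures are fixed and finite, and consist of unary and binary relation symbols. A *structure* $K$ has a finite, possibly empty vertex set $V(K)$, an interpretation of these symbols, and a label in $\mathbb N$ on each vertex. Isomorphisms preserve labels. We write $K[X]$ for the substructure induced by $X$, and $K-X$ for $K[V(K)\setminus X]$.

For distinct vertices $u,v$, the *link* $K(u,v)$ records which relations contain $(u,v)$ and which contain $(v,u)$. Links form a finite set $\Omega$ with a reversal map $e\mapsto\bar e$, so that $K(v,u)=\overline{K(u,v)}$. The empty link is $0$. Two vertices are *adjacent* if their link is not $0$, and connectivity refers to this adjacency.

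A vertex-labeled graph is a structure. A graph with labeled vertices and edges can be represented by its *incidence structure*. This has one labeled element per vertex and per edge, a unary relation marking the edges, and the incidence relation.

**Clique-Width.** A *colored structure* has, in addition, a map $\gamma$ from its vertices to a set of colors, which isomorphisms must preserve. It is a *$U$-structure* if the set of colors used is exactly $U$. An uncolored structure is regarded as having the constant color $1$.

An *operation* $\omega=(f,\rho_1,\rho_2)$ on color sets $U_1,U_2$ consists of a map $f:U_1\times U_2\to\Omega$ and recoloring maps $\rho_1,\rho_2$ defined on $U_1,U_2$. Let $K_h$ have coloring $\gamma_h$ with values in $U_h$, for $h=1,2$. Then $\omega(K_1,K_2)$ is their disjoint union with the following changes. The link from $u\in V(K_1)$ to $v\in V(K_2)$ is $f(\gamma_1(u),\gamma_2(v))$, and $v\in V(K_h)$ receives color $\rho_h(\gamma_h(v))$.

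A *$k$-expression* is a term built by such operations, with all colors in $[k]$, from colored structures with at most $k$ vertices. The *width* of a structure is the least $k$ for which it is the value of a $k$-expression, colors being ignored. Width does not increase in induced substructures.

This is a minor variant of Wanke's formalism [22], and a class has bounded width exactly when it has bounded clique-width. For graphs, this is also equivalent to bounded rank-width [20]. Graphs of bounded treewidth and their incidence structures have bounded clique-width [8].

**Fact 1** [20,16]. *For every $k$ there are a constant $k'$ and a polynomial-time algorithm that, given a structure, finds a $k'$-expression for it or correctly reports that its width exceeds $k$.*

**Fact 2** [13]. *Colored structures of bounded width, with any number of colors, have polynomial-time canonical forms. That is, one can compute an isomorphic copy that depends only on the isomorphism type.*

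Fact 2 is proved in [13] for vertex-colored graphs, and the general case reduces to this one. Replace each vertex $v$ by a star with leaves $(v,e)$ for $e\in\Omega$. Color $(v,e)$ by $e$, and color the center by the isomorphism type of the colored structure $K[\{v\}]$. Join $(u,e)$ to $(v,\bar e)$ whenever $K(u,v)=e$. The resulting graph determines $K$, and the width grows by a factor of at most $|\Omega|+1$. From now on, structures are stored and counted up to isomorphism.

**Logic.** CMSO extends first-order logic by quantifiers over vertex sets and by tests of set cardinalities modulo constants. Formulas see the relations but not the labels. Labels from a fixed finite alphabet can be made visible as unary relations. Once the free variables, the quantifier rank, and a finite set of moduli are fixed, the *theory* of a structure with an assignment is the set of formulas within these bounds that it satisfies.

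**Fact 3** (see [8]). *There are finitely many theories. The theory of a disjoint union is determined by the theories of the summands. If the relations of a structure are redefined by fixed quantifier-free formulas, the new theory is determined by the old one.*

In particular, a fixed sentence can be evaluated in polynomial time on structures of bounded width.

A *transduction* $\tau$ is specified by a number $m$, a tuple $\bar Z$ of set variables, and finitely many CMSO formulas that may use $\bar Z$. One formula says which values of $\bar Z$ are *admissible* in an input structure $G$. For these values, the other formulas define the output $\tau(G,\bar Z)$:

- for each $i\in[m]$, a formula in $v$ says whether $(v,i)$ is a vertex;
- for each output relation symbol and each choice of indices, a formula in $v$, or in $v,w$, says whether the relation holds for $(v,i)$, or for $((v,i),(w,j))$.

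The vertex $(v,i)$ gets the label of $v$ or the label $0$, according to a fixed choice for each $i$. By the backwards translation theorem [8], the statement that $\tau(G,\bar Z)$ satisfies a given CMSO sentence is a CMSO property of $(G,\bar Z)$.

**Sparse Multiplication.** Polynomials are given by lists of their nonzero terms, and $[\mu]P$ denotes the coefficient of the monomial $\mu$ in $P$.

**Fact 4** [5]. *Two nonzero univariate polynomials whose exponents and coefficients are nonnegative integers of at most $L$ bits can be multiplied deterministically in time $s\cdot L^{O(1)}$, where $s$ is the number of terms of the product.*

## 3 Mining Patterns with Definable Matching Operators

A *matching operator* is a transduction $\tau$. Let $\mathrm{occ}(H,G)$ be the number of admissible tuples $\bar Z$ with $\tau(G,\bar Z)\cong H$. We say that $H$ *occurs* in $G$ if this number is positive. A *pattern class* $\mathcal P$ is a class of nonempty structures defined by a CMSO sentence.

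> THE FREQUENT PATTERN MINING PROBLEM $\mathrm{FPM}(\tau,\mathcal P)$: *Given a multiset $DB$ of structures, called transactions, and an integer $t>0$, list once per isomorphism type all $H\in\mathcal P$ that occur in at least $t$ transactions.*

These patterns are called *frequent*. The operator, the pattern class, and the bound on the width are fixed. All constants, including the degrees of polynomials, may depend on them. We work on a random access machine.

An algorithm has *polynomial delay* if the time before its first output, between consecutive outputs, and after its last output is polynomial in the input size. It runs in *output polynomial time* if its total time is polynomial in the combined size of input and output. We use a standard observation (see [6]).

**Lemma 1.** *Suppose that an algorithm with $N$ outputs of polynomial size finds the $i$-th within time $i\,p(n)$ and halts within time $(N+1)p(n)$, where $p$ is a polynomial and $n$ is the input size. Then the outputs can be listed with polynomial delay.*

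*Proof.* Put the outputs into a queue and release one after every $p(n)$ simulated steps. Empty the queue when the simulation ends. ∎

The next two conditions are needed only for thresholds greater than one. The operator $\tau$ is *anti-monotone on $\mathcal P$* if, whenever $H\in\mathcal P$ occurs in $G$, so does every induced substructure of $H$ that lies in $\mathcal P$.

The class $\mathcal P$ is *refinable* if for every $k$ there is a polynomial-time *refinement operator* $R$ with these properties:

- given a structure $H'$ and a finite label set $\Lambda$, it returns a set $R(H',\Lambda)$ of structures with more vertices than $H'$;
- every $H\in\mathcal P$ of width at most $k$ with labels in $\Lambda$ has a proper induced substructure $H'$, empty or in $\mathcal P$, such that $R(H'',\Lambda)$ contains a copy of $H$ whenever $H''\cong H'$.

### 3.1 From Matching Operators to Grammars

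A *grammar* with $k$ colors has a finite, linearly ordered set of nonterminals, some of which are *start symbols*, and a finite multiset of rules. A *terminal rule* has the form $z\to K$, where $K$ is a colored structure with at most $k$ vertices. A *binary rule* has the form $z\to\omega(z_1,z_2)$ with $z_1,z_2<z$. All colors lie in $[k]$.

Every derivation tree is a $k$-expression. Let $d_z(K)$ be the number of derivations from $z$ whose value is isomorphic to $K$, and put $\mathcal L(z)=\{K:d_z(K)>0\}$. A derivation from a start symbol is *complete*, and its value with colors ignored is an *output* of the grammar.

The *size* $n$ of a grammar is the maximum of its encoding length and the number of nodes in a largest derivation tree. Thus derived structures have at most $kn$ vertices, and there are at most $(n+1)^n$ derivations.

The following lemma is a counting version of a standard construction [8].

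**Lemma 2.** *Given $G$ of bounded width, one can construct in polynomial time a grammar of polynomial size, with a constant number of colors, whose complete derivations correspond bijectively to the admissible tuples $\bar Z$. The derivation for $\bar Z$ has output $\tau(G,\bar Z)$.*

*Proof.* Compute an expression for $G$ by Fact 1. Choose the quantifier rank and moduli to cover the formulas of $\tau$. Let $\Theta$ be the finite set of theories of colored structures with an assignment to $\bar Z$ and with at most two distinguished vertices.

Consider an inner node $u$ of the expression. Its operation amounts to marking the two arguments, taking their disjoint union, and making a quantifier-free redefinition. By Fact 3, a function $\otimes_u$ gives the theory at $u$ from the theories at its children, provided these have at most two distinguished vertices in total. Extend it arbitrarily to $\Theta\times\Theta$.

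The nonterminals are the triples $(u,\theta,g)$ with $u$ a node, $\theta\in\Theta$, and $g:\Theta\to\Theta$. Here $\theta$ stands for the theory of $\bar Z$ at $u$, and $g$ translates theories at $u$ into theories at the root. The start symbols are the triples $(\text{root},\theta,\mathrm{id})$ for which $\theta$ asserts admissibility. At node $u$, an output vertex $(v,i)$ will have color $(i,\eta)$, where $\eta$ is the theory of $(\bar Z,v)$ at $u$.

If $u$ is a leaf, add one terminal rule for $(u,\theta,g)$ for each choice of $\bar Z$ on the leaf that has theory $\theta$. Its vertices and relations are obtained by applying $g$ to the theories of the vertices and vertex pairs of the leaf, and reading off the formulas of $\tau$. Labels are assigned as $\tau$ prescribes.

If $u$ has children $u_1,u_2$, then for all $\theta_1,\theta_2$ with $\theta_1\otimes_u\theta_2=\theta$ add the rule
$$(u,\theta,g)\to\omega\bigl((u_1,\theta_1,g_1),(u_2,\theta_2,g_2)\bigr),$$
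where $g_1(\eta)=g(\eta\otimes_u\theta_2)$ and $g_2(\eta)=g(\theta_1\otimes_u\eta)$. The recolorings are $\rho_1(i,\eta)=(i,\eta\otimes_u\theta_2)$ and $\rho_2(i,\eta)=(i,\theta_1\otimes_u\eta)$. The link $f((i,\eta_1),(j,\eta_2))$ is the one that $\tau$ prescribes for indices $i,j$ under the theory $g(\eta_1\otimes_u\eta_2)$. Anything read from a theory with the wrong number of distinguished vertices is defined arbitrarily.

The terminal rules of a complete derivation determine a tuple $\bar Z$. By induction from the leaves, each $\theta$ and each color is the intended one. By induction from the root, each $g$ translates correctly. Hence $\bar Z$ is admissible and the output is $\tau(G,\bar Z)$. Conversely, an admissible $\bar Z$ determines all $\theta$ from below and all $g$ from above, and hence exactly one derivation. There are constantly many rules per node, and every derivation has the shape of a subexpression. ∎

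A grammar may derive exponentially many colorings that make no difference to its outputs. We remove them next. Call an operation *reduced* if the maps
$$a\mapsto(\rho_1(a),f(a,\cdot))\ \text{ on }U_1\qquad\text{and}\qquad b\mapsto(\rho_2(b),f(\cdot,b))\ \text{ on }U_2$$
are injective. A reduced operation will only be applied to a $U_1$-structure and a $U_2$-structure, so that all colors are present.

A grammar is *reduced* if it satisfies three conditions. Each nonterminal $z$ derives only $U_z$-structures, for some set $U_z$. Each rule $z\to\omega(z_1,z_2)$ uses a reduced operation on $U_{z_1},U_{z_2}$. Each start symbol has $U_z\subseteq\{1\}$.

**Lemma 3.** *Every grammar with $k$ colors can be converted in polynomial time into a reduced one, with an output-preserving bijection between the complete derivations. The size grows by a constant factor.*

*Proof.* Use nonterminals $(z,U,\approx)$, where $U\subseteq[k]$ and $\approx$ is an equivalence relation on $U$. Their colors are the classes of $\approx$, numbered from $1$. For each old start symbol $z$, the triples in which $\approx$ has at most one class are start symbols.

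A terminal rule whose structure uses exactly the colors $U$ gives one new rule for every $\approx$, by merging equivalent colors. A rule $z\to\omega(z_1,z_2)$ gives one new rule for every $U_1,U_2\subseteq[k]$ and every equivalence $\approx$ on $U=\rho_1(U_1)\cup\rho_2(U_2)$. Its children are $(z_h,U_h,\approx_h)$, where
$$a\approx_1a'\iff\rho_1(a)\approx\rho_1(a')\text{ and }f(a,b)=f(a',b)\text{ for all }b\in U_2,$$
and $\approx_2$ is defined symmetrically. The operation induced on the classes is well defined and reduced.

An old complete derivation lifts in exactly one way, since the sets $U$ are determined from below and the relations $\approx$ from above. ∎

Let $H$ be a structure, $X\subseteq V(H)$, and $\gamma:X\to[k]$. We call $(H[X],\gamma)$ a *piece* of $H$ if two vertices of $X$ have the same color exactly when they have the same link to every vertex outside $X$. In particular, $H$ is a piece of itself.

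A *closing operation* is a reduced operation with $U_1\subseteq[k]$, $U_2\subseteq\Omega^{U_1}$, $f(a,b)=b(a)$, and $\rho_1,\rho_2$ constantly $1$. There are constantly many closing operations.

**Lemma 4.** *(i) If $\omega(Q_1,Q_2)$ is a piece of $H$, where $\omega$ is reduced and $U_1,U_2\subseteq[k]$, then $Q_1$ and $Q_2$ are pieces of $H$.*

*(ii) $Q$ is a piece of $H$ if and only if $H=\omega(Q,C)$ for some closing operation $\omega$ and some $C$.*

*Proof.* (i) Take two vertices of $Q_1$ with colors $a,a'$. They have the same links to the vertices outside $\omega(Q_1,Q_2)$ iff $\rho_1(a)=\rho_1(a')$. They have the same links to $Q_2$ iff $f(a,\cdot)=f(a',\cdot)$. Since $\omega$ is reduced, both hold iff $a=a'$. The argument for $Q_2$ is symmetric.

(ii) Let $Q=(H[X],\gamma)$ be a piece. Color each $y\notin X$ by the function that sends $\gamma(x)$ to $H(x,y)$. This defines $C$ and $U_2$. The operation is reduced because distinct colors of $Q$ are distinguished by some $y$. Conversely, in $\omega(Q,C)$ two vertices of $Q$ with colors $a,a'$ have the same links to $C$ iff $f(a,\cdot)=f(a',\cdot)$, that is, iff $a=a'$. ∎

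## 4 Mining Patterns in Structures of Bounded Clique-Width

Throughout this section, $k$ is the constant number of colors of a reduced grammar of size $n$.

### 4.1 Operations as Products of Monomials

Fix a reduced operation $\omega=(f,\rho_1,\rho_2)$ on color sets of constant size. Define the set of *tags*
$$T=(U_1\cup\{\bot\})\times(U_2\cup\{\bot\}).$$
For tags $\alpha=(\alpha_1,\alpha_2)$ and $\beta=(\beta_1,\beta_2)$, put $\varphi(\alpha,\beta)=f(\alpha_1,\beta_2)$ if $\alpha_1,\beta_2\ne\bot$, and $\varphi(\alpha,\beta)=0$ otherwise.

**Seeds.** Let $K$ be a structure of bounded width with coloring $\gamma$. A *seed* for $K$ is a tuple $(p,q,W,\Pi)$. Here $p=(p_a)_{a\in U_1}$ and $q=(q_b)_{b\in U_2}$ are tuples of vertices, $W$ is a set of at most $|T|$ vertices, and $\Pi\subseteq T$.

A seed gives each vertex $v$ a tag $\sigma(v)=(c_1(v),c_2(v))$ as follows:

- $c_1(v)$ is the $a\in U_1$ with $\rho_1(a)=\gamma(v)$ and $f(a,b)=K(v,q_b)$ for all $b\in U_2$. It is $\bot$ if $v$ is one of the $q_b$ or if there is no such $a$.
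- $c_2(v)$ is the $b\in U_2$ with $\rho_2(b)=\gamma(v)$ and $f(a,b)=K(p_a,v)$ for all $a\in U_1$. It is $\bot$ if $v$ is one of the $p_a$ or if there is no such $b$.

These values are unique because $\omega$ is reduced. Informally, $c_h(v)$ is the color that $v$ would need in order to belong to the $h$-th argument of $\omega$.

Let $D$ be the digraph on $V(K)$ with an arc $u\to v$ whenever $u\ne v$ and $K(u,v)\ne\varphi(\sigma(u),\sigma(v))$. Every vertex is considered reachable from itself. Define

- $B_1$ as the set of vertices reachable in $D$ from $W\cup\{v:c_2(v)=\bot\}$;
- $B_2$ as the set of vertices from which $\{v\notin B_1:\sigma(v)\notin\Pi\}$ can be reached;
- $\mathcal A$ as the set of weakly connected components of $D-(B_1\cup B_2)$, called *blocks*.

No arc leaves $B_1$, so $B_1\cap B_2=\emptyset$. No arc enters $B_2$. We call $B_1$, $B_2$, and the blocks the *parts*.

The seed is *valid* if $c_1(p_a)=a$ for all $a$, $c_2(q_b)=b$ for all $b$, and $c_1(v)\ne\bot$ for all $v\notin B_2$. In this case every $p_a$ lies in $B_1$ and every $q_b$ lies in $B_2$, and we call $(B_1,B_2,\mathcal A)$ a *factorization* of $K$. Its *monomial* is
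$$x_{B_1}\,y_{B_2}\prod_{A\in\mathcal A}\xi_A.$$
The variables commute, and each is indexed by the isomorphism type of the indicated part, colored by $\sigma$. Isomorphic blocks therefore give the same *block variable* $\xi_A$.

Let $\mathcal M_{\omega,\Pi}(K)$ be the set of monomials of valid seeds with last entry $\Pi$. It depends only on the isomorphism type of $K$. There are polynomially many seeds, so by Fact 2 it can be computed in polynomial time.

**Lemma 5.** *Let $(B_1,B_2,\mathcal A)$ be the factorization of $K$ given by a valid seed.*

*(i) If $u\notin B_2$ and $v\notin B_1$ lie in different parts, then*
$$K(u,v)=\varphi(\sigma(u),\sigma(v)).\tag{1}$$
*The colored structure $K$ can be recovered from the monomial, up to isomorphism, in polynomial time.*

*(ii) If $X$ is the union of $B_1$ and some blocks, then $K=\omega\bigl((K[X],c_1),(K-X,c_2)\bigr)$.*

*(iii) After deleting some blocks from $K$, the seed is still valid. It gives the same $B_1$ and $B_2$, the same tags, and the remaining blocks.*

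*Proof.* (i) There is no arc $u\to v$, since it would leave $B_1$, enter $B_2$, or join two blocks. This is (1). Any two vertices in different parts can be ordered so that (1) applies. The color of $v$ is $\rho_1(c_1(v))$ if $v\notin B_2$, and $\rho_2(c_2(v))$ otherwise. Thus the tagged parts determine $K$.

(ii) We have $c_1\ne\bot$ on $X$ and $c_2\ne\bot$ outside $X$. All colors are present because of $p$ and $q$. The links between the two sides are correct by (1), and the resulting colors are correct by the definition of $c_1,c_2$.

(iii) The vertices of $p$, $q$, and $W$ survive, so tags and arcs among the surviving vertices are unchanged. The paths that witness membership in $B_h$ lie inside $B_h$. ∎

The next lemma is the basis of both algorithms. It says that a factorization of $\omega(K_1,K_2)$ can be assembled from the two arguments separately, with only the set $\Pi$ passed from one to the other.

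**Lemma 6.** *In polynomial time, and depending only on isomorphism types, one can assign a set $\Pi(K_1)\subseteq T$ and a monomial $\mu_1(K_1)$ to each $U_1$-structure $K_1$ of bounded width, and a monomial $\mu_2^\Pi(K_2)$ to each $U_2$-structure $K_2$ of bounded width and each $\Pi\subseteq T$, so that the following hold.*

*(i) The monomial $\mu_1(K_1)$ is one $x$-variable times block variables. Linking its parts by (1) and coloring them by $c_1$ gives $K_1$. Likewise, $\mu_2^\Pi(K_2)$ is one $y$-variable times block variables, and linking by (1) and coloring by $c_2$ gives $K_2$.*

*(ii) For $\Pi=\Pi(K_1)$, the structure $\omega(K_1,K_2)$ has a valid seed with last entry $\Pi$ and monomial $\mu_1(K_1)\,\mu_2^\Pi(K_2)$. For this seed, $V(K_1)$ is the union of $B_1$ and some blocks, and $c_1$ restricts to the coloring of $K_1$.*

*Proof.* All choices below are made by a fixed procedure on canonical forms. Write $X=V(K_1)$ and $Y=V(K_2)$, and let $\gamma_1,\gamma_2$ be the colorings.

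*The first argument.* Choose $p_a\in X$ of color $a$ for each $a\in U_1$. On $X$, put $c_1=\gamma_1$, and define $c_2$ as for seeds, using $p$ and $\gamma=\rho_1\circ\gamma_1$. This gives tags $\sigma$ and a digraph $D_1$ on $X$.

For every tag $\alpha$ present in $X$, choose a vertex $w_\alpha$ that reaches as many vertices of $D_1$ as possible among those with tag $\alpha$. Let $W$ be the set of these vertices, and let $B_1$ be the set reachable from $W\cup\{v\in X:c_2(v)=\bot\}$. Put
$$\Pi(K_1)=\sigma(X\setminus B_1),\qquad\mu_1(K_1)=x_{B_1}\prod_A\xi_A,$$
where $A$ ranges over the weak components of $D_1-B_1$.

We claim that
$$\varphi(\beta,\alpha)=\overline{\varphi(\alpha,\beta)}\qquad\text{for all }\alpha,\beta\in\Pi(K_1).\tag{2}$$
Suppose that (2) fails for $\alpha,\beta$, which may be equal. Then any two distinct vertices with tags $\alpha$ and $\beta$ are joined by an arc in at least one direction, since their two links are reverses of each other.

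Take $u,v\in X\setminus B_1$ with tags $\alpha,\beta$. No arc leaves $B_1$, and $w_\alpha,w_\beta\in B_1$. Hence $u\to w_\beta$ and $v\to w_\alpha$. The vertices $w_\alpha,w_\beta$ are equal or joined by an arc, so by symmetry we may assume that $w_\alpha$ reaches $w_\beta$. Then $v$ reaches $w_\beta$, while $w_\beta$ does not reach $v$. So $v$ reaches more vertices than $w_\beta$ and has the same tag, a contradiction. This proves (2).

*The second argument.* Choose $q_b\in Y$ of color $b$ for each $b\in U_2$. On $Y$, put $c_2=\gamma_2$, and define $c_1$ using $q$ and $\gamma=\rho_2\circ\gamma_2$. This gives tags and a digraph $D_2$. Let $B_2$ consist of the vertices that reach a vertex with tag outside $\Pi$. Put $\mu_2^\Pi(K_2)=y_{B_2}\prod_A\xi_A$, over the weak components of $D_2-B_2$.

Statement (i) follows from the absence of arcs, exactly as in Lemma 5(i).

*The product.* Let $K=\omega(K_1,K_2)$ and consider the seed $(p,q,W,\Pi)$ with $\Pi=\Pi(K_1)$. For $u\in X$, the color $\gamma_1(u)$ satisfies the condition defining $c_1(u)$ in $K$. The same holds for $\gamma_2$ and $c_2$ on $Y$. Thus the tags in $K$ agree with those defined above, and $D$ restricts to $D_1$ and $D_2$. For $u\in X$ and $v\in Y$,
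$$K(u,v)=f(\gamma_1(u),\gamma_2(v))=\varphi(\sigma(u),\sigma(v)),$$
so there is no arc from $X$ to $Y$.

No vertex of $Y$ has $c_2=\bot$. Hence the seed yields the set $B_1$ constructed in $K_1$. All tags on $X\setminus B_1$ lie in $\Pi$, so it also yields the set $B_2$ constructed in $K_2$.

Let $u\in X\setminus B_1$ and $v\in Y\setminus B_2$. Both have tags in $\Pi$. By (2), the absence of the arc $u\to v$ implies the absence of $v\to u$. Therefore the blocks of $K$ are exactly the components found on the two sides.

Finally, $c_1(p_a)=a$ and $c_2(q_b)=b$ by construction. Every vertex outside $B_2$ has the tag of some vertex of $X$, so it has $c_1\ne\bot$. The seed is valid, and (ii) follows. ∎

For a binary rule $r:z\to\omega(z_1,z_2)$ and a set $\Pi\subseteq T$, define the polynomials
$$P_1^{r,\Pi}=\sum_{K_1:\,\Pi(K_1)=\Pi}d_{z_1}(K_1)\,\mu_1(K_1),\qquad P_2^{r,\Pi}=\sum_{K_2}d_{z_2}(K_2)\,\mu_2^\Pi(K_2).$$
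Each pair $(K_1,K_2)$ contributes to the product $P_1^{r,\Pi}P_2^{r,\Pi}$ for exactly one $\Pi$. By Lemmas 6(ii) and 5(i), its monomial lies in $\mathcal M_{\omega,\Pi}(K)$ iff $\omega(K_1,K_2)\cong K$. Consequently,
$$d_z(K)=e_z(K)+\sum_{r:\,z\to\omega(z_1,z_2)}\ \sum_{\Pi}\ \sum_{\mu\in\mathcal M_{\omega,\Pi}(K)}[\mu]\bigl(P_1^{r,\Pi}P_2^{r,\Pi}\bigr),\tag{3}$$
where $e_z(K)$ is the number of terminal rules for $z$ whose structure is isomorphic to $K$.

### 4.2 Listing without Anti-Monotonicity

Let $\Delta=\Delta(n)$ be a polynomial that bounds $\sum_\Pi|\mathcal M_{\omega,\Pi}(K)|$ for all $K$ with at most $kn$ vertices and all operations $\omega$ that are closing or appear in the grammar. Delete the nonterminals that appear in no complete derivation, together with the rules involving them. This takes polynomial time.

We first show that a large intermediate table always yields many outputs.

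**Lemma 7.** *For every nonterminal $z$ there is a polynomial-time map from $\mathcal L(z)$ to the outputs of the grammar under which each output has at most $\Delta$ preimages.*

*Proof.* Find a complete derivation containing $z$, say with output $H_0$ and with value $K_0$ at a chosen occurrence of $z$. By Lemma 4(i), applied from the root downward, $K_0$ is a piece of $H_0$. Write $H_0=\omega(K_0,C)$ as in Lemma 4(ii).

Replace the subderivation of $K_0$ by a derivation of any $K\in\mathcal L(z)$. The link from a vertex of $K$ to a vertex $y$ of $C$ is computed from its color and from $y$ in the same way as before. The new output is therefore $\omega(K,C)$, and we map $K$ to it.

If $\omega(K,C)\cong H$ and $\Pi=\Pi(K)$, then $\mu_1(K)\mu_2^\Pi(C)\in\mathcal M_{\omega,\Pi}(H)$. Given $\Pi$ and this product, we can divide by $\mu_2^\Pi(C)$ and recover $K$ by Lemma 6(i). So $H$ has at most $\Delta$ preimages. ∎

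Combining two tables pair by pair would take quadratic time, which is too slow for polynomial delay. The following lemma replaces that step.

**Lemma 8.** *Let $P_1,P_2$ be multivariate polynomials with at most $M$ terms each and positive integer coefficients. Suppose that their degrees, and the lengths of their coefficients and variable names, are at most $L$. In time $M\cdot(L+\log M)^{O(1)}$ one can compute $P_1P_2$ if it has at most $M$ terms, and more than $M$ of its monomials otherwise.*

*Proof.* The case of a zero factor is trivial. Number the variables $1,\dots,v$, where $v\le2LM$, and put $B=2Lv^{2L}+1$. Encode a product of variables with numbers $j_1,\dots,j_s$, where $s\le2L$, by the integer
$$\sum_{e=1}^{2L}B^e\,(j_1^e+\dots+j_s^e).$$
Codes add when monomials are multiplied. The base-$B$ digits of a code are the first $2L$ power sums. From these, Newton's identities give the polynomial $X^{2L-s}\prod_i(X-j_i)$, whose integer roots and their multiplicities can be found in polynomial time. The encoding is thus injective and efficiently invertible, and Fact 4 applies.

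Run the algorithm of Fact 4 with a time limit sufficient for products of $2M$ terms. This computes the product or shows that it has more than $2M$ terms.

Suppose that the product has more than $M$ terms. Multiply $P_1$ by the first $j$ terms of $P_2$ only. There is no cancellation, so the set of monomials grows monotonically with $j$, by at most $M$ at each step. Binary search with the same time limit finds the least $j$ that gives more than $M$ monomials. This partial product has at most $2M$ terms, so we can compute it. ∎

**Algorithm 1.** LISTING THE OUTPUTS OF A GRAMMAR

**Require:** a reduced grammar in which every nonterminal appears in a complete derivation
**Ensure:** all outputs, once per isomorphism type

```
1: for M := 1, 2, 4, ... do
2:   forall nonterminals z, in increasing order, do
3:     initialize the table d_z from the terminal rules for z
4:     forall binary rules r for z and all Π do
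5:       apply Lemma 8 to the two polynomials for (r, Π)
6:       if the product has more than M terms then overflow
7:       decode its monomials and add their coefficients to d_z
8:     if d_z has more than M entries then overflow
9:   print the new entries of the tables of the start symbols; halt

overflow: take the structures decoded from the monomials found in
  line 6, or those in the table of line 8; map them to outputs by
  Lemma 7; print the new ones; continue with the next M
```

**Theorem 1.** *For fixed $k$, the $N$ non-isomorphic outputs of a grammar of size $n$ with $k$ colors can be listed with delay polynomial in $n$. They can be computed together with their numbers of complete derivations in total time $(N+1)n^{O(1)}$.*

*Proof.* Apply Lemma 3 and run Algorithm 1, keeping the canonical forms of the printed outputs in a prefix tree. By (3), every completed table is correct. Hence every printed structure is an output, and a round without overflow finds all outputs and their counts.

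In round $M$, the tables used to form the polynomials have at most $M$ entries. By Lemmas 6 and 8, the round takes time $M(n+\log M)^{O(1)}$.

A structure has at most $\Delta$ monomials, so an overflow supplies more than $M/\Delta$ members of $\mathcal L(z)$. By Lemma 7, they give more than $M/\Delta^2$ distinct outputs. Thus round $M$ can overflow only if $M<\Delta^2N$. The algorithm therefore halts, and $\log M$ stays polynomial in $n$. Summing over the rounds gives total time $(N+1)n^{O(1)}$.

Suppose that the $i$-th output is printed in round $M>1$. Round $M/2$ overflowed, so $i>M/(2\Delta^2)$. The time up to the end of round $M$ is then $i\cdot n^{O(1)}$, and Lemma 1 applies. ∎

**Theorem 2.** *Fix any matching operator $\tau$ and any pattern class $\mathcal P$. On transactions of bounded clique-width, $\mathrm{FPM}(\tau,\mathcal P)$ with $t=1$ can be solved with polynomial delay. If $N$ patterns occur and $DB$ has size $n$, then all these patterns $H$ and all numbers $\mathrm{occ}(H,G)$ with $G\in DB$ can be computed in total time $(N+1)n^{O(1)}$.*

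*Proof.* By backwards translation, add $\tau(G,\bar Z)\in\mathcal P$ to the admissibility condition. Apply Theorem 1 to the disjoint union of the grammars of Lemma 2, one per transaction. In the last round, $\mathrm{occ}(H,G)$ is the sum of $d_z(H)$ over the start symbols belonging to $G$. ∎

### 4.3 The Mining Algorithm for Arbitrary Thresholds

For $t>1$ there may be exponentially more occurring patterns than frequent ones, so we cannot afford the whole products in (3). We compute only the coefficients that belong to pieces of candidate patterns. We use the reduced union of the grammars of all transactions.

**Items.** Let $H\in\mathcal P$ have bounded width. The *items* of $H$ are of two kinds:

- a *structure item* $(Q,z)$, where $Q$ is a piece of $H$ and $z$ is a nonterminal;
- a *monomial item* $(r,\Pi,\nu)$, where $r:z\to\omega(z_1,z_2)$ is a rule and $\nu$ is obtained by removing zero or more block variables from a member of $\mathcal M_{\omega,\Pi}(Q)$, for some piece $Q$ of $H$.

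Pieces are taken up to isomorphism, so different patterns can share items.

The *value* of $(Q,z)$ is $d_z(Q)$. To define the value of $(r,\Pi,\nu)$, write $\nu=xy\,\xi_1\cdots\xi_m$, with repetitions allowed. For $I\subseteq[m]$, let $\xi_I=\prod_{i\in I}\xi_i$, and let $w(I)$ be the product of the factorials of the exponents in $\xi_I$. Put
$$g_1(I)=w(I)\cdot[x\,\xi_I]P_1^{r,\Pi},\qquad g_2(I)=w(I)\cdot[y\,\xi_I]P_2^{r,\Pi}.$$
The value of the item is the table of all numbers
$$S_h^\nu(i)=\sum_{|I|=i}g_h(I),\qquad S^\nu(i,j,l)=\sum_{|I|=i,\ |J|=j,\ |I\cup J|=l}g_1(I)\,g_2(J),$$
where $h\in\{1,2\}$ and $I,J\subseteq[m]$. Entries with an index above $m$ are zero.

Values have polynomial length. They depend only on the item and the grammar, and not on $H$.

**Lemma 9.** *The value of an item of $H$ can be computed in polynomial time from the values of polynomially many other items of $H$, called its premises. The premises can be listed in polynomial time. There is an efficiently computable ranking of items in which premises come earlier.*

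*Proof.* Consider a monomial item. Its value satisfies
$$
\begin{aligned}
(m-i)\,S_h^\nu(i)&=\sum_{s=1}^mS_h^{\nu/\xi_s}(i)&&(i<m),\\
S_h^\nu(m)&=g_h([m]),\\
(m-l)\,S^\nu(i,j,l)&=\sum_{s=1}^mS^{\nu/\xi_s}(i,j,l)&&(l<m),\\
S^\nu(i,j,m)&=S_1^\nu(i)\,S_2^\nu(j)-\sum_{l<m}S^\nu(i,j,l).
\end{aligned}
$$
The first and third identities hold because a set of size $i$ avoids $m-i$ indices, and a union of size $l$ avoids $m-l$. The last one sorts all pairs $(I,J)$ by the size of their union.

Apart from the values of the items $(r,\Pi,\nu/\xi_s)$, we therefore need only $g_1([m])$ and $g_2([m])$. Let $K_1$ and $K_2$ be the structures decoded from $x\,\xi_{[m]}$ and $y\,\xi_{[m]}$. By Lemma 5(ii), each is an argument in some decomposition by $\omega$ of the piece $Q$ from which $\nu$ came. By Lemma 4(i), both are pieces of $H$.

By Lemma 6(i), only $K_1$ can contribute to $[x\,\xi_{[m]}]P_1^{r,\Pi}$. This coefficient equals $d_{z_1}(K_1)$ if $\Pi(K_1)=\Pi$ and $\mu_1(K_1)=x\,\xi_{[m]}$, and it is zero otherwise. Similarly, $[y\,\xi_{[m]}]P_2^{r,\Pi}$ equals $d_{z_2}(K_2)$ if $\mu_2^\Pi(K_2)=y\,\xi_{[m]}$, and it is zero otherwise. The remaining premises are thus $(K_1,z_1)$ and $(K_2,z_2)$.

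For a structure item $(Q,z)$, use (3), with premises $(r,\Pi,\mu)$ for $\mu\in\mathcal M_{\omega,\Pi}(Q)$. The coefficients are given by
$$w([m])\cdot[\nu]\bigl(P_1^{r,\Pi}P_2^{r,\Pi}\bigr)=\sum_{I\subseteq[m]}g_1(I)\,g_2([m]\setminus I)=\sum_{i=0}^mS^\nu(i,m-i,m).$$
For the first equality, consider a block variable with exponent $e$. There are $\binom ed$ ways to put $d$ of its copies into $I$, and the weights contribute $d!\,(e-d)!$. Their product is $e!$.

Rank items first by the nonterminal $z$, which for a monomial item is the left side of $r$. For equal $z$, rank monomial items by $m$ and put structure items last. ∎

**Non-Redundant Items.** A pattern can have exponentially many items. We show that all but polynomially many of them belong to smaller patterns in $\mathcal P$.

**Lemma 10.** *There is a constant $\kappa$ with the following property. Let $Q$ be a piece of $H\in\mathcal P$. Let $\mathcal J$ be a set of at least $\kappa$ blocks in a factorization of $Q$ for a closing operation or an operation of the grammar. Then $H-\bigcup\mathcal J_0\in\mathcal P$ for some nonempty $\mathcal J_0\subseteq\mathcal J$.*

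*Proof.* Let $\mathcal J=\{A_1,\dots,A_m\}$, and let $A_0$ consist of all other vertices of $H$. Mark each vertex of $Q$ by its tag and by whether it lies in $B_1$. Mark each vertex outside $Q$ by its links to the colors of $Q$. Also mark membership in $A_0$. There are constantly many marks.

By (1) and the definition of a piece, the link between vertices in different sets $A_i,A_j$ is a function of their marks. Here we use that the tag of a vertex of $Q$ determines its color.

Let $E_j$ be $H[A_j]$, expanded by the marks and by a new binary relation $A_j\times A_j$. A single quantifier-free redefinition turns the disjoint union of any of the $E_j$ into the corresponding induced substructure of $H$. It keeps the links of pairs in the new relation and computes all other links from the marks.

Let $\kappa$ be the number of theories in the expanded signature, for the quantifier rank and moduli of the sentence defining $\mathcal P$. Since $m\ge\kappa$, two of the unions $E_0\sqcup\dots\sqcup E_j$ with $0\le j\le m$ have the same theory, say for $j<j'$. By Fact 3, omitting $E_{j+1},\dots,E_{j'}$ from the full union preserves its theory, also after the redefinition. Take $\mathcal J_0=\{A_{j+1},\dots,A_{j'}\}$. ∎

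Call a piece of $H$ *lean* if it has the form $(H[X],c_1)$, where $X$ is the union of $B_1$ and all but fewer than $\kappa$ blocks in a factorization of $H$ for a closing operation. Every structure of this form is a piece, by Lemmas 5(ii) and 4(ii).

Call an item of $H$ *lean* if it arises from a lean piece, with fewer than $\kappa$ block variables removed in the case of a monomial item. There are polynomially many seeds, so the lean items can be listed in polynomial time. They depend only on the isomorphism type of $H$.

**Lemma 11.** *Every item of $H\in\mathcal P$ is a lean item of some induced substructure $H'\in\mathcal P$ of $H$, possibly $H$ itself.*

*Proof.* By induction on $|V(H)|$, it suffices to show that an item that is not lean is an item of a proper induced substructure in $\mathcal P$. Let $Q$ be a piece from which the item arises.

Suppose that $Q$ is not lean. Write $H=\omega(Q,C)$ with $\omega$ closing. By Lemma 6(ii), $H$ has a factorization in which $Q=(H[X],c_1)$ and $X$ is the union of $B_1$ and some blocks. At least $\kappa$ blocks lie outside $X$. Apply Lemma 10 to these blocks, regarding $H$ as a piece of itself. This gives a smaller $H'\in\mathcal P$. By Lemma 5(iii) and (ii), $H'=\omega(Q,C')$ for some $C'$. Thus $Q$ is a piece of $H'$, and our item is an item of $H'$.

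Suppose that $Q$ is lean. Then the item is a monomial item, obtained by removing the variables of a set $\mathcal J$ of at least $\kappa$ blocks of $Q$. Take $\mathcal J_0$ from Lemma 10 and put $H'=H-\bigcup\mathcal J_0$. Then $Q-\bigcup\mathcal J_0$ is a piece of $H'$, since the set of outside vertices has not changed. By Lemma 5(iii), it has a factorization with the remaining blocks. Removing the variables of $\mathcal J\setminus\mathcal J_0$ from its monomial gives our item. ∎

**Algorithm 2.** FREQUENT PATTERN MINING

**Require:** $DB$ of bounded clique-width and an integer $t>0$
**Ensure:** all frequent patterns, with their occurrence counts

```
 1: build the reduced grammar for DB; let k be its number of colors
 2: Λ := the labels in DB together with 0;  Σ := empty dictionary
 3: C := R(empty structure, Λ)
 4: while C is not empty do
 5:   remove from C a structure H with fewest vertices
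 6:   skip H if Fact 1 reports width > k, if H is not in the pattern
      class, or if a copy of H has already been treated
 7:   evaluate the lean items of H in order of rank, taking premises
      from Σ and from the items just evaluated
 8:   skip H if some premise is missing
 9:   if H occurs in at least t transactions then
10:     print H and occ(H,G) for all G in DB
11:     store the lean items of H and their values in Σ
12:     add R(H, Λ) to C
```

**Theorem 3.** *Fix a refinable pattern class $\mathcal P$ and a matching operator $\tau$ that is anti-monotone on $\mathcal P$. On transactions of bounded clique-width, $\mathrm{FPM}(\tau,\mathcal P)$ can be solved with polynomial delay, with $t$ part of the input. Each pattern $H$ can be printed together with $\mathrm{occ}(H,G)$ for every $G\in DB$.*

*Proof.* Use Algorithm 2 with the refinement operator for width $k$. Every occurring pattern is an output of the grammar, so it has width at most $k$.

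By Lemma 9, all computed values are correct. An item $(H,z)$ cannot belong to a smaller pattern, so it is lean by Lemma 11. The counts needed in lines 9 and 10 are therefore available. Hence only frequent patterns are printed, each at most once.

Candidates are removed in nondecreasing order of size, because refinement adds vertices. We prove by induction on size that every frequent $H$ is printed. All proper induced substructures of $H$ in $\mathcal P$ are frequent, by anti-monotonicity. By induction, they are printed and stored before any candidate of size $|V(H)|$ is removed. By refinability, a copy of $H$ enters $C$.

Consider the moment when the first copy is removed. By Lemmas 9 and 11, each premise needed in line 7 is either a lean item of $H$ of smaller rank or is already in $\Sigma$. So $H$ is not skipped, and it is printed.

Implement the dictionaries as prefix trees on canonical strings, and keep $C$ in buckets by size. Frequent patterns have polynomial size, and hence so do their refinements. Each iteration of the loop thus takes time polynomial in the size of $DB$, however many patterns have been stored. The initialization and each printed pattern add polynomially many candidates. The hypotheses of Lemma 1 follow. ∎

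## 5 Applications and Limitations

We begin with problems in which the patterns need not be closed under any kind of reduction. For graphs of bounded treewidth we use incidence structures, so formulas may also refer to sets of edges.

**Corollary 1.** *The following can be listed with polynomial delay:*

*(i) for a fixed CMSO formula $\chi(\bar Z)$ and a given structure $G$ of bounded clique-width, one satisfying assignment from each orbit of the automorphism group of $G$;*

*(ii) the non-isomorphic spanning trees of a given labeled graph of bounded treewidth;*

*(iii) for a fixed CMSO-definable class of unlabeled graphs of bounded clique-width, and $n$ given in unary, the non-isomorphic members with $n$ vertices.*

*Proof.* (i) Let $\tau$ output $G$, expanded by a satisfying $\bar Z$ as unary relations. Two outputs are isomorphic iff the assignments lie in the same orbit. Apply Theorem 2, and carry each output back to $G$ along an isomorphism of the underlying structures. Such an isomorphism is found by individualizing one vertex at a time and using Fact 2.

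(ii) Let $\tau$ choose the edge set of a spanning tree and delete the other edges. Apply Theorem 2.

(iii) Let $k$ bound the width of the class. Empty leaves can be eliminated from a $k$-expression of a nonempty graph, since an operation with an empty argument is a recoloring that can be absorbed by the node below it. Use nonterminals $(s,\theta)$, where $s\in[n]$ and $\theta$ is a theory of graphs colored from $[k]$. Include a terminal rule for each nonempty colored graph with at most $\min(k,n)$ vertices. Include all binary rules for graph operations that are consistent with addition of sizes and composition of theories. The start symbols are the pairs $(n,\theta)$ for which $\theta$ contains the defining sentence. This grammar has polynomial size, and Theorem 1 applies. ∎

To apply Theorem 3, we check that the usual pattern classes are refinable.

**Proposition 1.** *Let $\mathcal C$ be a CMSO-definable class closed under induced substructures. Then the nonempty members of $\mathcal C$ form a refinable class, and so do the nonempty connected members. The incidence structures of nonempty connected graphs also form a refinable class.*

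*Proof.* In a structure of width at most $k$ with at least two vertices, some two vertices have different links to at most $2k-2$ others. This is trivial if there are at most $k$ vertices. Otherwise, take a lowest node of a $k$-expression with more than $k$ vertices. It has at most $2k$ vertices, and two of them have the same color.

Let $R$ add one vertex, with any label from $\Lambda$ and any unary relations and loops. Its links are obtained from the empty links, or from the links of an existing vertex, by choosing at most $2k$ of them freely. There are polynomially many possibilities. By the preceding paragraph, this works for the nonempty members of $\mathcal C$.

Now let $H$ be connected with at least two vertices. Take a biconnected component $B$, possibly a single edge, that contains at most one cut vertex. Let $w$ be that cut vertex, or any vertex of $B$ if there is none. Each $u\in B\setminus\{w\}$ has all its neighbors in $B$, and $H-u$ is connected. If $|B|=2$, then $u$ has one neighbor. Otherwise choose $u,v$ in $H[B\setminus\{w\}]$ as in the first paragraph. The links of $u$ are those of $v$, except at $v$, at $w$, and at no more than $2k-2$ further vertices. In both cases $R(H-u,\Lambda)$ contains a copy of $H$.

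For incidence structures, start from single vertices and add one edge at a time, possibly with a new endpoint. ∎

In a labeled minor, each vertex carries the label of some vertex of its branch set, and each edge keeps its label. In a labeled topological minor, each branch vertex keeps its label, and each edge carries the label of some edge of its path. A rooted tree is *included* in another if there is an injection that preserves labels and preserves the ancestor relation in both directions. For unordered trees, deciding inclusion is NP-complete [19].

**Corollary 2.** *Frequent connected patterns can be listed with polynomial delay for*

*(i) induced subgraphs and vertex-minors of vertex-labeled graphs of bounded clique-width;*

*(ii) subgraphs, minors, and topological minors of vertex- and edge-labeled graphs of bounded treewidth;*

*(iii) tree inclusion in labeled, rooted, unordered trees.*

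*Proof.* These operators are anti-monotone on connected structures in (i) and (iii), and on incidence structures of connected graphs in (ii). By Proposition 1 and Theorem 3, it remains to express them as transductions.

For induced subgraphs and subgraphs, choose the elements to keep. Courcelle and Oum [9] give a CMSO transduction that produces exactly the vertex-minors of a graph, on subsets of its vertex set.

For minors, choose disjoint sets of contracted and retained edges, and one representative vertex per branch set. A retained edge is incident with a representative if one of its ends is connected to that representative by contracted edges. For topological minors, require in addition that every other vertex meets zero or two chosen edges.

For tree inclusion, output the ancestor relation on a chosen vertex set. ∎

We finally show that the hypotheses of Theorem 3 cannot simply be removed.

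**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, none of the following can be solved in output polynomial time on transactions of bounded clique-width:*

*(i) $\mathrm{FPM}(\tau,\mathcal P)$ with $t=2$, for a certain $\tau$ and a refinable $\mathcal P$;*

*(ii) $\mathrm{FPM}(\tau,\mathcal P)$, for a certain $\mathcal P$ and an operator $\tau$ that is anti-monotone on it;*

*(iii) mining frequent connected subgraphs, not necessarily induced, of vertex-labeled graphs.*

*Unless $\mathrm{FPT}=\mathrm W[1]$, frequent connected induced subgraphs cannot be mined in output polynomial time from the vertex-labeled graphs of any vertex-minor-closed class of unbounded clique-width.*

*Proof.* For (i) and (iii) we use the following NP-complete problem [11]. Given positive integers $s_1,\dots,s_m,b,B$ in unary with $\sum_is_i=bB$, decide whether the $s_i$ can be split into $b$ groups of sum $B$.

(i) Let $\mathcal P$ contain all nonempty digraphs. Let $\tau$ choose some marked vertices, delete their outgoing arcs, and forget the marks. The first transaction consists of $b$ directed paths of $B$ marked vertices each. The second consists of unmarked directed paths with $s_1,\dots,s_m$ vertices. A frequent pattern exists iff the split exists. An output polynomial algorithm would decide in polynomial time whether its output is empty.

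(ii) Let $\tau$ choose an induced substructure. Let $\mathcal P$ consist of the directed paths from a vertex marked *first* to a vertex marked *last*. Take a CNF formula with $m$ variables.

For each clause, build a digraph with $m$ layers. A vertex in layer $i$ records a value of the $i$-th variable, which is its label, and whether the clause has been satisfied so far. Arcs join consistent records in consecutive layers. In layer $1$ keep only the correct records and mark them *first*. In layer $m$ keep only the satisfied records and mark them *last*.

Layers have at most four vertices, so the width is bounded. The patterns occurring in this transaction are exactly the assignments satisfying the clause. With $t$ equal to the number of clauses, a frequent pattern exists iff the formula is satisfiable.

(iii) Let $G$ consist of $b$ disjoint cliques of $B$ vertices labeled $0$, completely joined to $m+1$ independent vertices labeled $1$. Let $H$ be the path labeled $1\,0^{s_1}1\,0^{s_2}\cdots1\,0^{s_m}1$. Both have bounded clique-width, and $H$ is isomorphic to a subgraph of $G$ iff the split exists. For $DB=\{G,H\}$ and $t=2$, all frequent patterns are subpaths of $H$, so the output has polynomial size.

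For the last statement, such a class contains all circle graphs, and hence all permutation graphs [12]. We reduce from Grid Tiling with $\le$, which is W[1]-hard with parameter $r$ [10]. Given sets $S_{ij}$ of integer pairs for $i,j\in[r]$, one must choose $(a_{ij},b_{ij})\in S_{ij}$ so that $a_{ij}$ is nondecreasing in $i$ and $b_{ij}$ is nondecreasing in $j$.

Create a vertex labeled $(i,j)$ for each $(a,b)\in S_{ij}$. Order the vertices lexicographically by $(j,a,i)$ and by $(i,b,j)$, breaking ties arbitrarily. Join two vertices if the orders disagree on them. Add a universal vertex with a new label, and call the resulting permutation graph $G$. Let $H$ be the graph obtained in the same way when every $S_{ij}$ is $\{(1,1)\}$.

If two vertices differ in both $i$ and $j$, their adjacency depends only on their labels. If they share exactly one index, they are nonadjacent iff the required inequality holds. So $H$ is isomorphic to an induced subgraph of $G$ iff the tiling exists. For $DB=\{G,H\}$ and $t=2$ there are at most $2^{r^2+1}$ frequent patterns. An output polynomial algorithm would solve the tiling problem in time $2^{O(r^2)}$ times a polynomial. ∎

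Thus, assuming $\mathrm{FPT}\ne\mathrm W[1]$, bounded clique-width is the exact border of tractability for mining labeled connected induced subgraphs in vertex-minor-closed classes.

## 6 Concluding Remarks

Theorem 2 shows that, on structures of bounded clique-width, definability alone suffices to list the occurring patterns up to isomorphism with polynomial delay. The matching test may be NP-complete, as it is for the operator in Theorem 4(i), and the operator need not be anti-monotone. Anti-monotonicity and refinement become relevant when a pattern must occur in several transactions. Theorem 3 shows that together they are then sufficient, and Theorem 4 shows that neither is sufficient alone unless P = NP.

The degrees of our polynomials grow very quickly with the formulas and the width, so the algorithms are not practical as they stand. The proof of Lemma 6 also depends on the relations being at most binary, and we make no claim for higher arities.

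Both algorithms store tables whose size grows with the number of patterns found. We leave open the following problem: can the outputs of a CMSO transduction on structures of bounded clique-width be listed up to isomorphism with polynomial delay and *polynomial space* simultaneously?
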